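# Cox Regression from Group Labels: A Sharp $N^{1/4}$ Threshold and a Staircase of Information Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Iashchinskaia and Gladin (2026) showed that the risk sets of $N$ subjects can be compressed into slightly more than $N^{1/4}$ groups without changing the limit law of the Cox estimator. Their estimator uses the order of the subjects within each group, and they leave tied-time asymptotics open. We determine what is possible when only the $K$ group labels are recorded. Suppose that hazards are continuous and censoring is independent of the covariates. Then some estimator has the Cox limit law at every model with a nonzero coefficient if and only if $\liminf K/N^{1/4}>0$. Below this threshold the information falls in discrete steps, at $K\asymp N^{1/4},N^{1/6},N^{1/8},\ldots$. For a continuous linear predictor, we compute the information on every step, prove that every drop is strict, and construct an estimator that attains the bound. For $m$ treatment arms with distinct hazards, the optimal error is $N^{-1/2}+K^{-m}$. If censoring may depend on the covariates, the optimal error is $N^{-1/2}+K^{-1}$, so no treatment of ties extends the $N^{1/4}$ guarantee to that setting.

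## 1 Introduction

This work asks how coarsely time can be resolved in Cox regression. The partial likelihood of Cox (1972) has one normalizer for each failure. Iashchinskaia and Gladin (2026) let neighboring failures share a normalizer and prove that $K$ groups perturb the score by $O(K^{-2})$. Their Theorem 4.3 concludes that $K=O_p(N^{1/4}\ell_N)$ groups preserve the limit law of the full estimator, where $\ell_N\to\infty$ arbitrarily slowly.

That construction groups the normalizers but still samples from the exact risk sets. In many data sets the times themselves are grouped: one records the interval in which a subject leaves the study, and whether the exit was a failure or a censoring. With $N^{1/4}$ intervals, the ties have size about $N^{3/4}$. We ask whether the $N^{1/4}$ guarantee survives this loss of information, and whether any estimator can go below it.

The obstacle is the unknown timing of censoring inside an interval. Censoring some subjects earlier and others later changes the probability of observing a failure, while leaving the probability of exit unchanged. As a function of the risk weight $r=e^{\beta^\top X}$, the resulting change in the failure rate is a power series. Its $r^l$ coefficient can be as large as $K^{-l}$. That coefficient is negligible when $K^{-l}\ll N^{-1/2}$, and it acts as a free nuisance parameter when $K^{-l}\gg N^{-1/2}$. The baseline hazard absorbs the term $l=1$, but each later term costs information.

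This paper proves three results.

- **A sharp threshold.** With continuous hazards and covariate-independent censoring, the Cox limit can be recovered from group labels exactly when $K\gtrsim N^{1/4}$. Sufficiency needs neither the within-group order nor the factor $\ell_N$. Necessity applies to all estimators, even if convergence is required only at fixed models.
- **The exact loss below the threshold.** For a continuous linear predictor and $N^{1/(2j+2)}\lesssim K\ll N^{1/(2j)}$, the optimal asymptotic covariance is $\mathcal I_j^{-1}$, for an explicit matrix $\mathcal I_j$. Here $\mathcal I_1$ is the Cox information, and no two of these matrices coincide. Hölder smoothness of order $\alpha<1$ moves the steps to $N^{1/(2j+2\alpha)}$, $j\ge2$, and leaves their heights unchanged.
- **Optimal rates when root-$N$ estimation fails.** The rate is $N^{-1/2}+K^{-m}$ for $m$ arms, and $N^{-1/2}+K^{-1}$ under covariate-dependent censoring. In both cases the term in $K$ comes from two Cox models with identical grouped-data laws.

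Section 3 defines the model and the matrices $\mathcal I_j$. Section 4 states the lower bound, the estimator and the rates. All proofs are in the appendices.

## 2 Related work

**Grouped and tied survival data.** Breslow (1974) and Efron (1977) gave the standard approximations for ties. Prentice and Gloeckler (1978) derived the grouped-data likelihood, which is exact when censoring occurs at interval endpoints. Thompson (1977) considered adjustments for censoring inside an interval. McKeague and Zhang (1996) corrected grouping bias when total times at risk are available. Scheike and Sun (2007) showed that the usual treatments of ties lose no efficiency when tie sizes grow slowly enough. More recently, Baer (2026) studied semiparametric efficiency in a Cox model that permits ties.

The closest result is Theorem 4.3 of Iashchinskaia and Gladin (2026), which is a sufficient condition for one estimator with distinct failure times. To our knowledge, no earlier work gives the necessary resolution for arbitrary estimators, or the information available below it, when censoring times are also grouped.

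**Information bounds.** Efficiency of the partial likelihood with exact times is classical (Begun et al., 1983). Tang, Banerjee and Kosorok (2012) found a phase transition in grid resolution for a different problem, estimating a distribution function from current status data. Our proofs use standard tools: the Hájek–Le Cam minimax theorem, perturbations with vanishing moments, Baire's theorem, and Newton steps from a pilot estimator. The new ingredient is the nuisance space created by censoring within intervals, whose dimension depends on the resolution.

## 3 Cox regression with grouped times

### 3.1 Model and observations

The covariate $X\in\mathbb R^d$ has a fixed law with bounded support and nonsingular covariance. Given $X$, the failure time $T^0$ and censoring time $C$ are independent, with hazards
$$
\lambda(t)\,r\quad\text{and}\quad\gamma(t),\qquad r=e^{\beta^\top X},\quad 0\le t\le1 .
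$$
Follow-up ends at time 1. Put $Y(t)=\mathbf 1\{T^0\wedge C>t\}$.

Fix $\alpha\in[0,1)$. Let $\mathcal H^\alpha$ be the closure of $C^1[0,1]$ in the norm
$$
\|f\|_\alpha=\|f\|_\infty+\sup_{s\ne t}\frac{|f(s)-f(t)|}{|s-t|^\alpha}.
$$
The main case is $\alpha=0$, where $\mathcal H^0=C[0,1]$. The parameter space $\mathcal M$ consists of all $\vartheta=(\beta,\lambda,\gamma)$ with $\beta\neq0$ and strictly positive $\lambda,\gamma\in\mathcal H^\alpha$. It is an open subset of a Banach space. Let $m=m(\beta)\in\{2,3,\ldots,\infty\}$ be the number of support points of $r$.

Take a deterministic grid $0=t_0<\dots<t_K=1$. Throughout, $K=K_N\to\infty$ and $\delta_k:=t_k-t_{k-1}\asymp1/K$ uniformly in $k$. This includes the population version of the rule of Iashchinskaia and Gladin, under which the risk set shrinks by the same factor in each group.

Let $Y_k=Y(t_{k-1})$. Let $F_k$ and $C_k$ indicate an observed failure and an observed censoring in $(t_{k-1},t_k]$. The *grouped data* are $N$ independent copies of $(X,(F_k,C_k)_{k\le K})$. An estimator is any function of these data.

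Write
$$
\Lambda_k(t)=\int_{t_{k-1}}^t\lambda,\qquad G_k(t)=\exp\Big(-\int_{t_{k-1}}^t\gamma\Big).
$$
Given $X$ and $Y_k=1$, the probabilities of failure, continued follow-up and censoring in interval $k$ are
$$
f_k(r)=r\int_{t_{k-1}}^{t_k}\lambda\, e^{-r\Lambda_k}G_k\,dt,\qquad
s_k(r)=e^{-r\Lambda_k(t_k)}G_k(t_k),\qquad c_k=1-f_k-s_k. \tag{1}
$$
These probabilities determine the law of the grouped data.

### 3.2 Information matrices

For $j\ge1$, let $\eta=(h,g,Q)\in\mathbb R^{j+2}$ consist of two scalars and a polynomial of degree at most $j-1$. Define the symmetric matrix $\mathcal I_j=\mathcal I_j(\vartheta)$ by
$$
u^\top\mathcal I_ju=\int_0^1\min_\eta\;
\mathbb E\left[Y(t)\left\{\frac{\big(\lambda(t)r\,u^\top X-hr-rQ(r)\big)^2}{\lambda(t)r}
+\frac{\big(g-rQ(r)\big)^2}{\gamma(t)}\right\}\right]dt. \tag{2}
$$
The scalars $h$ and $g$ perturb the two baseline hazards. The term $rQ(r)$ transfers exits from one cause to the other. For $j=1$, the minimum is attained with $g=Q=0$. Thus $\mathcal I_1$ is the usual Cox information, and the estimator $\widehat\beta^{\rm Cox}$ computed from exact times has asymptotic covariance $\mathcal I_1^{-1}$ (Andersen and Gill, 1982).

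**Proposition 3.1.** *At every $\vartheta\in\mathcal M$, $\mathcal I_1\succeq\mathcal I_2\succeq\cdots$. If $j<m$, then*
$$
\mathcal I_j\succ0\qquad\text{and}\qquad\beta^\top\mathcal I_{j+1}\beta<\beta^\top\mathcal I_j\beta .
$$
*If $j\ge m$, then $\mathcal I_j=\mathcal I_m$.*

There are therefore exactly $m-1$ drops, and infinitely many for a continuous linear predictor.

The first drop can remove almost all the information in one direction. In (2), take $u=\beta$, $h=\lambda$, $g=-\lambda$ and $Q(r)=\lambda(r-2)$. The expression in braces becomes $\lambda r(\log r-r+1)^2+\lambda^2(r-1)^4/\gamma$. Hence, for fixed baseline hazards,
$$
\frac{\beta^\top\mathcal I_2\beta}{\beta^\top\mathcal I_1\beta}=O(\|\beta\|^2)\qquad\text{as }\beta\to0 .
$$

## 4 Efficiency and rates

### 4.1 Lower bound

Fix $a\in\mathbb R^d\setminus\{0\}$. Let $\ell\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. For an estimator sequence $\widehat\beta_N$, set
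$$
R_N(\vartheta)=\mathbb E_\vartheta\,\ell\big(\sqrt N\,a^\top(\widehat\beta_N-\beta)\big).
$$
The benchmark is
$$
B_j(\vartheta)=\mathbb E\,\ell\big(\mathcal N(0,\sigma_j^2)\big),\qquad
\sigma_j^2=\sigma_j^2(a)=\sup_{u:\,a^\top u\ne0}\frac{(a^\top u)^2}{u^\top\mathcal I_ju}.
$$
We have $\sigma_j^2=a^\top\mathcal I_j^{-1}a$ when $\mathcal I_j\succ0$. When $\sigma_j=\infty$, we set $B_j=\sup\ell$.

**Theorem 4.1.** *Let $j\ge1$ and suppose $K^{j+\alpha}=o(\sqrt N)$. Every estimator sequence satisfies the following.*

1. *For each $\vartheta\in\mathcal M$ and each neighborhood $U$ of $\vartheta$,*
$$\liminf_N\sup_{\vartheta'\in U}R_N(\vartheta')\ge B_j(\vartheta).$$
2. *For all $\vartheta$ outside a meagre subset of $\mathcal M$, and hence on a dense set,*
$$\limsup_NR_N(\vartheta)\ge B_j(\vartheta).$$

*The same statements hold along any subsequence of sample sizes on which the condition on $K$ holds.*

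Part 2 shows that the loss occurs at models that do not vary with $N$.

### 4.2 An estimator that attains the bound

**Working model.** Put $W_k=(F_k,C_k)^\top/\delta_k$ and $\chi(z)=(1-e^{-z})/z$. Define a $2\times(j+2)$ matrix $Z(r)$ and a working mean for $W_k$ by
$$
Z(r)\eta=\begin{pmatrix}hr+rQ(r)\\ g-rQ(r)\end{pmatrix},\qquad
\mu_k(X;\beta,\eta)=Z(r)\eta+\big\{\chi(\delta_k(hr+g))-1\big\}\begin{pmatrix}hr\\ g\end{pmatrix}. \tag{3}
$$
With $Q=0$, this is the exact mean under constant hazards in the interval. For $\eta_k=(h_k,g_k,Q_k)$, also put
$$
D_k=\begin{pmatrix}h_kr X^\top\\0\end{pmatrix},\qquad
\Omega_k=\operatorname{diag}(h_kr,\;g_k)^{-1}.
$$

**Updates.** Let $\mathbb P_N$ denote the sample average, and let $\|w\|_\Omega^2=w^\top\Omega w$.

1. If $K>N^{0.3}$, merge consecutive intervals into $\lfloor N^{0.3}\rfloor$ intervals of comparable length.
2. Compute the Breslow estimator $\widetilde\beta$, which gives each failure the risk set at the start of its interval. With $\widetilde r=e^{\widetilde\beta^\top X}$, initialize at $\widetilde\beta$ and
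$$
\widetilde h_k=\frac{\mathbb P_NF_k}{\delta_k\mathbb P_N(Y_k\widetilde r)},\qquad
\widetilde g_k=\frac{\mathbb P_NC_k}{\delta_k\mathbb P_NY_k},\qquad \widetilde Q_k=0 .
$$
A tilde on a matrix denotes evaluation at these pilot values.
3. Repeat $j+1$ times: add to the current $(\beta,\eta_1,\ldots,\eta_K)$ the minimizer $(e_0,e_1,\ldots,e_K)$ of
$$
\sum_k\delta_k\,\mathbb P_N\Big[Y_k\big\|W_k-\mu_k(X;\beta,\eta_k)-\widetilde D_ke_0-\widetilde Ze_k\big\|^2_{\widetilde\Omega_k}\Big]. \tag{4}
$$

Call the final coefficient $\widehat\beta^{(j)}$. Set it to zero if any step is undefined.

**Theorem 4.2.** *Let $\vartheta\in\mathcal M$ and $1\le j<m$, and suppose $\sqrt N=O(K^{j+1+\alpha})$. Under every sequence of models $\vartheta_N\to\vartheta$, with coefficients $\beta_N$,*
$$
\sqrt N\big(\widehat\beta^{(j)}-\beta_N\big)\Longrightarrow\mathcal N\big(0,\mathcal I_j(\vartheta)^{-1}\big).
$$

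Since this holds along all convergent sequences, the bound in Theorem 4.1(1) is attained as $U$ shrinks to $\vartheta$. For $\alpha=0$ and $m=\infty$, the two theorems give the following staircase.

| Number of groups | Optimal asymptotic covariance |
|---|---|
| $N^{1/4}\lesssim K$ | $\mathcal I_1^{-1}$, as with exact times |
| $N^{1/6}\lesssim K\ll N^{1/4}$ | $\mathcal I_2^{-1}$ |
| $N^{1/8}\lesssim K\ll N^{1/6}$ | $\mathcal I_3^{-1}$ |
| $N^{1/(2j+2)}\lesssim K\ll N^{1/(2j)}$ | $\mathcal I_j^{-1}$ |

For $K\gtrsim\sqrt N$, the lower bound in the first row is the classical one for exact times.

**Corollary 4.3.** *There is an estimator sequence satisfying $\sqrt N(\widehat\beta_N-\beta)\Rightarrow\mathcal N(0,\mathcal I_1(\vartheta)^{-1})$ at every fixed $\vartheta\in\mathcal M$ if and only if*
$$
\liminf_{N\to\infty}\frac{K_N}{N^{1/(4+2\alpha)}}>0 .
$$

### 4.3 Loss of the root-$N$ rate

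Call $\varepsilon_N$ the *optimal rate* on a class of models if two conditions hold. First, some estimator has error $O_p(\varepsilon_N)$ uniformly on the class. Second, there is a $c>0$ such that, for all large $N$, every estimator has error at least $c\varepsilon_N$ with probability at least $c$ at some model in the class.

**Theorem 4.4.** *Fix $\vartheta\in\mathcal M$, and let $U$ be a ball around it of sufficiently small radius $\rho$.*

1. *Suppose $X$ is the dummy coding of $m\ge2$ arms whose risk weights at $\vartheta$ are distinct. The optimal rate on $U$ is $N^{-1/2}+K^{-m-\alpha}$.*
2. *Let $\alpha=0$, and let $X$ be as in Section 3.1. Enlarge $U$ to allow censoring hazards $\gamma'(t,x)$ with $\sup_{t,x}|\gamma'(t,x)-\gamma(t)|\le\rho$, keeping $T^0$ and $C$ independent given $X$. The optimal rate is $N^{-1/2}+K^{-1}$. The Breslow estimator attains it, and equals $\widehat\beta^{\rm Cox}+o_p(N^{-1/2})$ when $K/\sqrt N\to\infty$.*

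In a two-arm trial with continuous hazards, $K=o(N^{1/4})$ thus rules out the root-$N$ rate itself. A third arm with a different hazard lowers that threshold to $N^{1/6}$.

Part 2 identifies what the within-group order contributes. The guarantee of Iashchinskaia and Gladin permits covariate-dependent censoring. In that setting, about $N^{1/4}$ groups give error $N^{-1/2}$ when the order is known. From the labels alone, the optimal error is about $N^{-1/4}$.

## 5 Limitations and conclusion

The exponent $1/4$, first obtained as a sufficient condition for compressing risk sets, is the exact threshold for Cox regression from group labels under continuous hazards and covariate-independent censoring. It is also the first of a sequence of thresholds, each of which adds one power of the risk weight to the nuisance space.

The lower bounds concern deterministic grids and do not restrict methods that see exact times. They require censoring inside the intervals. We assume bounded, time-independent covariates, exclude $\beta=0$, and treat smoothness only below order one. For finite $m$, we do not prove attainability of the last matrix $\mathcal I_m$ when it is nonsingular. All results are asymptotic, and we make no claim about the sample sizes at which the later steps become visible.

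## References

- P. K. Andersen and R. D. Gill. Cox's regression model for counting processes: a large sample study. *Annals of Statistics*, 1982.
- B. R. Baer. Semiparametric efficient estimation of the Cox regression coefficient when there can be ties. arXiv:2608.11399, 2026.
- J. M. Begun, W. J. Hall, W.-M. Huang and J. A. Wellner. Information and asymptotic efficiency in parametric–nonparametric models. *Annals of Statistics*, 1983.
- N. Breslow. Covariance analysis of censored survival data. *Biometrics*, 1974.
- D. R. Cox. Regression models and life-tables. *Journal of the Royal Statistical Society B*, 1972.
- B. Efron. The efficiency of Cox's likelihood function for censored data. *Journal of the American Statistical Association*, 1977.
- E. Iashchinskaia and E. Gladin. Scalable Cox regression via grouped risk sets and sharper LogSumExp rates. arXiv:2609.40120, 2026.
- I. W. McKeague and M.-J. Zhang. Fitting Cox's proportional hazards model using grouped survival data. In *Lifetime Data: Models in Reliability and Survival Analysis*, 1996.
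- R. L. Prentice and L. A. Gloeckler. Regression analysis of grouped survival data with application to breast cancer data. *Biometrics*, 1978.
- T. H. Scheike and Y. Sun. Maximum likelihood estimation for tied survival data under Cox regression model via EM-algorithm. *Lifetime Data Analysis*, 2007.
- R. Tang, M. Banerjee and M. R. Kosorok. Likelihood based inference for current status data on a grid: a boundary phenomenon and an adaptive inference procedure. *Annals of Statistics*, 2012.
- W. A. Thompson. On the treatment of grouped observations in life studies. *Biometrics*, 1977.
- A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## A The information matrices

This appendix proves Proposition 3.1. In all appendices, constants may depend on $j$, the grid constants, the law of $X$, and a small ball around the model under discussion. On such a ball, $r$, $\lambda$, $\gamma$ and $\Pr(Y(t)=1\mid X)$ are bounded above and away from zero.

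**Lemma A.1.** *Let $j<m$. If $(r\,u^\top X,0)^\top+Z(r)\eta=0$ almost surely, then $u=0$ and $\eta=0$.*

*Proof.* The polynomial $g-rQ(r)$ has degree at most $j$ and more than $j$ zeros, so $g=0$ and $Q=0$. Then $u^\top X+h=0$ almost surely. Since $\operatorname{Cov}X\succ0$, both $u$ and $h$ vanish. ∎

*Proof of Proposition 3.1.* The nuisance spaces are nested, which gives monotonicity. Lemma A.1 gives $\mathcal I_j\succ0$ for $j<m$. If $m<\infty$, polynomials of degree at most $m-1$ already represent every function on the support of $r$. Hence $\mathcal I_j=\mathcal I_m$ for $j\ge m$.

For strictness, let $j<m$ and $u=\beta$, so that $u^\top X=\log r$. We show that the minimum in (2) drops at every $t$. Write $\mathbb E_t$ for expectation given $Y(t)=1$. This conditioning does not change the support of $r$.

Suppose that a minimizer $(h,g,Q)$ at level $j$ is also a minimizer at level $j+1$. Put
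$$
A=\log r-\frac{h+Q(r)}\lambda,\qquad B=\frac{rQ(r)-g}\gamma .
$$
The first-order conditions at level $j+1$ are
$$
\mathbb E_t[rA]=0,\qquad \mathbb E_tB=0,\qquad\mathbb E_t[r^l(A-B)]=0\quad(1\le l\le j+1).
$$
In particular, $\operatorname{Cov}_t(r,B)=0$.

Write $A-B=\log r+P(r)$, where $P$ is a polynomial of degree at most $j$. By the last set of conditions, $P$ is the orthogonal projection of $-\log r$ onto such polynomials for the inner product $\langle f_1,f_2\rangle=\mathbb E_t[rf_1f_2]$.

With $\kappa=\gamma/\lambda$, direct substitution gives
$$
rP+(r+\kappa)B=-(g+hr)/\lambda .
$$
Consider the polynomial $B+r\{P(r)-P(-\kappa)\}/(r+\kappa)$. Its product with $r+\kappa$ is affine, so it is constant. Thus
$$
B(r)=-\frac{r}{r+\kappa}\{P(r)-P(-\kappa)\}+\text{const}. \tag{5}
$$

Let $\phi_0,\ldots,\phi_j$ be the orthonormal polynomials for $\langle\cdot,\cdot\rangle$, which exist because $m>j$. Choose the leading coefficient of $\phi_n$ to have sign $(-1)^n$. Its zeros are simple and positive, so $\phi_n(-\kappa)>0$.

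We claim that $\langle\phi_n,f\rangle>0$ whenever $n\ge1$ and $(-1)^nf^{(n)}>0$ on $(0,\infty)$. Subtract from $f$ its interpolating polynomial at the $n$ zeros of $\phi_n$, which does not change the inner product. By the interpolation remainder formula, what remains is $\phi_n$ times a positive function. This proves the claim.

The claim applies to $-\log r$ and to $1/(r+\kappa)$. In particular, $P=\sum_nb_n\phi_n$ with $b_n>0$ for $1\le n\le j$. Put $\bar r=\mathbb E_tr$. Use (5), the relation $\langle\phi_n,1\rangle=0$ for $n\ge1$, and the identity $(r-\bar r)/(r+\kappa)=1-(\bar r+\kappa)/(r+\kappa)$. They give
$$
\operatorname{Cov}_t(r,B)=\sum_{n=1}^jb_n\left\{(\bar r+\kappa)\Big\langle\phi_n,\frac1{r+\kappa}\Big\rangle
+\phi_n(-\kappa)\operatorname{Cov}_t\Big(r,\frac r{r+\kappa}\Big)\right\}.
$$
Every term is positive, because $r/(r+\kappa)$ is increasing. This contradicts $\operatorname{Cov}_t(r,B)=0$. ∎

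## B The lower bound

### B.1 Moving censoring within an interval

The following lemma realizes a polynomial transfer between the two causes of exit by changing only the censoring hazard.

**Lemma B.1.** *Let $Q_1,\ldots,Q_K$ be polynomials of degree at most $j-1$, with coefficients bounded in absolute value by $\tau/K$. If $\tau K^{j+\alpha}$ is sufficiently small, there is a positive $\gamma^Q\in\mathcal H^\alpha$ with*
$$\|\gamma^Q-\gamma\|_\alpha\lesssim\tau K^{j+\alpha}$$
*such that, for every $r>0$, replacing $\gamma$ by $\gamma^Q$ leaves $s_k(r)$ unchanged and adds $rQ_k(r)\widehat\varphi_k(r)$ to $f_k(r)$. The function $\widehat\varphi_k$ does not depend on the polynomials, and it equals $1+O(1/K)$ for bounded $r$.*

*Proof.* Fix a smooth probability density $\varphi$ with compact support in $(0,1)$. Put
$$
\varphi_k(v)=\frac{\varphi(v/\Lambda_k(t_k))}{\Lambda_k(t_k)},\qquad
\widehat\varphi_k(r)=\int e^{-rv}\varphi_k(v)\,dv,\qquad
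w_k=Q_k\Big(\frac d{dv}\Big)\varphi_k .
$$
Since $\Lambda_k(t_k)\asymp1/K$, we have $\widehat\varphi_k=1+O(1/K)$ and $\|w_k^{(i)}\|_\infty\lesssim\tau K^{j-1+i}$ for $i=0,1,2$.

Replace $G_k$ by $G_k+w_k(\Lambda_k)$. The corresponding hazard is
$$
\gamma^Q=\gamma-\gamma\,\frac{w_k(\Lambda_k)}{G_k+w_k(\Lambda_k)}-\lambda\,\frac{w_k'(\Lambda_k)}{G_k+w_k(\Lambda_k)} .
$$
Both fractions vanish near the grid points, so they define $C^1$ functions on $[0,1]$. They are $O(\tau K^j)$, and their derivatives are $O(\tau K^{j+1})$. By interpolation, their $\mathcal H^\alpha$ norms are $O(\tau K^{j+\alpha})$. Since $\mathcal H^\alpha$ is a Banach algebra, the norm bound follows, and with it positivity.

The value of $G_k$ at $t_k$ is unchanged, and hence so is $s_k$. By (1) and integration by parts, the change in $f_k$ is
$$
r\int e^{-rv}w_k(v)\,dv=rQ_k(r)\widehat\varphi_k(r).\qquad∎
$$

### B.2 Proof of Theorem 4.1

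We use the following form of the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that, for every $z\in\mathbb R$, under $P_{N,0}$,
$$
\log\frac{dP_{N,z}}{dP_{N,0}}=zS_N-\frac{z^2v}2+o_p(1),\qquad S_N\Rightarrow\mathcal N(0,v),\quad v>0. \tag{6}
$$
Let the target be $\psi_{N,z}=\psi_0+zb/\sqrt N$. Then every estimator $\widehat\psi$ satisfies
$$
\sup_{\mathcal F\subset\mathbb R\text{ finite}}\ \liminf_N\ \max_{z\in\mathcal F}\ \mathbb E_{N,z}\,\ell\big(\sqrt N(\widehat\psi-\psi_{N,z})\big)\ge\mathbb E\,\ell\big(\mathcal N(0,b^2/v)\big). \tag{7}
$$

**Choice of direction.** Fix $u$ with $a^\top u\ne0$, and let $\Psi(t,\eta)$ be the expectation in (2). It is continuous, and convex in $\eta$. Its minimum over $\eta$ is continuous in $t$. Indeed, after rescaling $\eta$ by $\lambda(t)$, time enters only through positive weights whose ratios at nearby times tend uniformly to one.

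A minimizer at one time is therefore nearly optimal at nearby times. By convexity, a smooth partition of unity yields a smooth path $\eta(t)=(h(t),g(t),Q_t)$ for which
$$
v:=\int_0^1\Psi(t,\eta(t))\,dt
$$
is arbitrarily close to $u^\top\mathcal I_ju$. Adding a small constant to $h$ if necessary, we may assume $v>0$.

**Alternatives.** For fixed $z$, put $\epsilon=z/\sqrt N$. Start from $(\beta+\epsilon u,\ \lambda-\epsilon h,\ \gamma-\epsilon g)$ and apply Lemma B.1 with $Q_k=-\epsilon\delta_kQ_{t_k}$. Call the resulting model $\vartheta_{N,z}$. Its distance from $\vartheta$ is $O(K^{j+\alpha}/\sqrt N)$, which tends to zero.

Let $\Delta f_k,\Delta c_k,\Delta s_k$ be the changes in the probabilities (1) at a given $X$. Uniformly in $k$ and $X$,
$$
\begin{aligned}
f_k&=\delta_k\{\lambda(t_k)r+o(1)\},&
\Delta f_k&=\epsilon\delta_k\{\lambda(t_k)r\,u^\top X-h(t_k)r-rQ_{t_k}(r)+o(1)\},\\
c_k&=\delta_k\{\gamma(t_k)+o(1)\},&
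\Delta c_k&=\epsilon\delta_k\{rQ_{t_k}(r)-g(t_k)+o(1)\}.
\end{aligned} \tag{8}
$$
Moreover, $s_k=1-O(1/K)$ and $\Delta s_k=-\Delta f_k-\Delta c_k$.

**Likelihood expansion.** The likelihood ratio of one grouped observation is $L_z=\prod_k(1+d_k)$, where
$$
d_k=F_k\frac{\Delta f_k}{f_k}+C_k\frac{\Delta c_k}{c_k}+(Y_k-F_k-C_k)\frac{\Delta s_k}{s_k}.
$$
A subject exits at most once, so $\sum_k|d_k|=O(|\epsilon|)$. Consequently, $L_z-1=\sum_kd_k+O(\epsilon^2)$ uniformly.

The $d_k$ are martingale differences, with conditional variances
$$
Y_k\left\{\frac{(\Delta f_k)^2}{f_k}+\frac{(\Delta c_k)^2}{c_k}+\frac{(\Delta s_k)^2}{s_k}\right\}.
$$
The last terms sum to $O(\epsilon^2/K)$. By (8) and convergence of Riemann sums, $N\,\mathbb E(L_z-1)^2\to z^2v$. Also by (8), the centered variable $\sqrt N\{(L_z-1)-z(L_1-1)\}$ is uniformly $o(1)$.

Expand $\log L_z$ to second order and sum over subjects. The law of large numbers and the central limit theorem for bounded arrays give (6), with $S_N=N\,\mathbb P_N(L_1-1)$.

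For each finite $\mathcal F$, the models $\vartheta_{N,z}$ with $z\in\mathcal F$ eventually lie in $U$. Apply (7) with $b=a^\top u$, let $v\to u^\top\mathcal I_ju$, and take the supremum over $u$. This proves part 1.

**Fixed models.** Each $R_N$ is continuous on $\mathcal M$, since the data law is continuous in total variation and $\ell$ is bounded and continuous. For rational $s$ and integer $n$, the set
$$
E_{n,s}=\{\vartheta:R_N(\vartheta)\le s\text{ for all }N\ge n\}
$$
is therefore closed.

If $\limsup R_N(\vartheta)<B_j(\vartheta)$, then $\vartheta\in E_{n,s}$ for some $n$ and some $s<B_j(\vartheta)$. By part 1, $\vartheta$ is not an interior point of that set. All such $\vartheta$ thus lie in the countable union of the nowhere dense sets $\partial E_{n,s}$. Baire's theorem shows that the complement is dense. Every step applies unchanged along a subsequence. ∎

## C Analysis of the estimator

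This appendix proves Theorem 4.2. Stochastic orders hold along every sequence of models in a sufficiently small ball, and hence uniformly on that ball.

### C.1 The pilot and the working model

**Lemma C.1.** *Even if the censoring hazard is a bounded function of $(t,X)$,*
$$
\widehat\beta^{\rm Cox}-\beta=O_p(N^{-1/2}),\qquad
\widetilde\beta-\widehat\beta^{\rm Cox}=O_p\big(K^{-1}+N^{-1}\log N\big).
$$

*Proof.* Divide the exact and Breslow negative log partial likelihoods by $N$. Both are convex. With probability tending to one, a fixed positive fraction of the subjects fail, a fixed positive fraction reach time 1, and the latter have empirical covariance bounded below. These survivors belong to every risk set, and all risk weights are comparable. Both Hessians are therefore bounded below by a positive multiple of the identity on the unit ball around $\beta$.

The exact score at $\beta$ is a counting-process martingale with bounded integrand, so its variance is $O(1/N)$. This gives the first claim.

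Cover $[0,1]$ by $\min(K,N)$ equal cells. Each grid interval meets $O(1)$ of them. Bernstein's inequality and a union bound then show that the largest number of exits in an interval is $O_p(N/K+\log N)$.

The exact and Breslow risk sets of a failure differ only by such exits. The two gradients therefore differ by $O_p(K^{-1}+N^{-1}\log N)$ on the unit ball. Strong convexity gives the second claim. ∎

Let $\omega$ be $1/K$ plus the largest oscillation of $\lambda$ or $\gamma$ on a grid interval.

**Lemma C.2.** *Let $h_k$ and $g_k$ be the averages of $\lambda$ and $\gamma$ on interval $k$. There is a polynomial $Q_k$ of degree at most $j-1$, with coefficients $O(1/K)$, such that $\eta_k=(h_k,g_k,Q_k)$ satisfies*
$$
\mathbb E[W_k\mid X,Y_k=1]=\mu_k(X;\beta,\eta_k)+O(\omega K^{-j-1}).
$$

*Proof.* Let $f_k^0$ and $c_k^0$ be the probabilities (1) for the constant hazards $h_k,g_k$. The two models have the same $s_k$, so $c_k-c_k^0=-(f_k-f_k^0)$. Substituting $v=\Lambda_k(t)$ gives
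$$
f_k(r)-f_k^0(r)=r\int_0^{h_k\delta_k}e^{-rv}\Big\{G_k(\Lambda_k^{-1}(v))-e^{-g_kv/h_k}\Big\}dv .
$$
The expression in braces is $O(\omega/K)$, because $\gamma-g_k\lambda/h_k=O(\omega)$ on the interval.

Expand $e^{-rv}$ through degree $j-1$, with remainder $O(K^{-j})$, and divide by $\delta_k$. The polynomial part defines $rQ_k(r)$, and the remainder is $O(\omega K^{-j-1})$. ∎

### C.2 Linear expansion

From now on, $K$ and $\omega$ refer to the grid after merging, so $K\le N^{0.3}$. Matrices without tildes are evaluated at the true $\beta$ and the $\eta_k$ of Lemma C.2. Define
$$
J_k=[D_k,\ Z(r)],\qquad H_k=\mathbb E[Y_kJ_k^\top\Omega_kJ_k],\qquad
\xi_k=Y_k\{W_k-\mathbb E[W_k\mid X,Y_k=1]\}.
$$
Use the block index 0 for $\beta$ and 1 for $\eta_k$, and put
$$
\mathcal I_{j,N}=\sum_k\delta_k\{H_k^{00}-H_k^{01}(H_k^{11})^{-1}H_k^{10}\},\qquad
D_k^\perp=D_k-Z(r)(H_k^{11})^{-1}H_k^{10}.
$$

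**Proposition C.3.** *Suppose $j<m$ at the center of the ball. Then*
$$
\widehat\beta^{(j)}-\beta=\mathbb P_N\psi_N+O_p(\omega K^{-j-1})+o_p(N^{-1/2}),\qquad
\psi_N=\mathcal I_{j,N}^{-1}\sum_k\delta_k(D_k^\perp)^\top\Omega_k\xi_k .
$$
*The variable $\psi_N$ is centered and uniformly bounded. Its covariance is $\mathcal I_{j,N}^{-1}+O(1/K)$.*

*Proof.* Write $|\cdot|$ for the largest norm among the blocks of an array. Put $\zeta=\sqrt{K\log K/N}$. Then $\zeta=o(1/K)$ and $\zeta/K=o(N^{-1/2})$.

*Step 1: concentration.* The variables $W_k$ and $\xi_k$ are $O(K)$ and have second moments $O(K)$. By Bernstein's inequality and a union bound, uniformly bounded nonrandom functions $\phi_k$ satisfy
$$
\max_k\|\mathbb P_N[\phi_k(X)\xi_k]\|=O_p(\zeta). \tag{9}
$$
The same bound holds for the deviations of $\mathbb P_NW_k$ and $\mathbb P_N[Y_k\phi_k(X)]$ from their means. In particular, $\max_k\mathbb P_N\|\xi_k\|=O_p(1)$.

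Together with Lemmas C.1 and C.2, these bounds show that the pilot is within $O_p(1/K)$ of $(\beta,\eta_1,\ldots,\eta_K)$ in the norm $|\cdot|$. They also show that $\widetilde H_k=\mathbb P_N[Y_k\widetilde J_k^\top\widetilde\Omega_k\widetilde J_k]$ satisfies $|\widetilde H-H|=O_p(1/K)$.

*Step 2: the least-squares map.* By Lemma A.1, continuity in $\beta$, and the bounds on the weights, the eigenvalues of all $H_k$ lie in a fixed compact subset of $(0,\infty)$. For an array $b=(b_k)$, the minimizer $e=\mathcal T_Hb$ of
$$
\sum_k\delta_k\{(e_0,e_k)^\top H_k(e_0,e_k)-2b_k^\top(e_0,e_k)\}
$$
is given by
$$
e_0=\mathcal I_{j,N}^{-1}\sum_k\delta_k\{b_k^0-H_k^{01}(H_k^{11})^{-1}b_k^1\},\qquad
e_k=(H_k^{11})^{-1}(b_k^1-H_k^{10}e_0). \tag{10}
$$
Since $\sum_k\delta_k=1$, the map $\mathcal T_H$ has operator norm $O(1)$ for $|\cdot|$. The same formulas show that $\mathcal T_{\widetilde H}-\mathcal T_H$ has operator norm $O_p(1/K)$.

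For responses $w=(w_k)$ in place of $W_k-\mu_k$, the minimizer of (4) is
$$
\mathcal Sw=\mathcal T_{\widetilde H}\big(\mathbb P_N[Y_k\widetilde J_k^\top\widetilde\Omega_kw_k]\big)_k .
$$
This map is linear. Responses bounded by $c$ give $|\mathcal Sw|=O_p(c)$, and the responses $w_k=\widetilde J_k(e_0,e_k)$ give $\mathcal Sw=e$.

*Step 3: the noise.* The matrix $J_k^\top\Omega_k$ is smooth in $(\beta,h_k,g_k)$. Expand $\widetilde J_k^\top\widetilde\Omega_k$ around the true values through order $j+1$. The Taylor coefficients are bounded nonrandom functions of $X$, so (9) applies to each of them. The remainder is $O_p(K^{-j-2})$. Uniformly in $k$,
$$
\mathbb P_N[\widetilde J_k^\top\widetilde\Omega_k\xi_k]=b_k+O_p(\zeta/K+K^{-j-2}),\qquad
b_k:=\mathbb P_N[J_k^\top\Omega_k\xi_k]=O_p(\zeta).
$$
Step 2 now gives
$$
\mathcal S\xi=\mathcal T_Hb+O_p(\zeta/K+K^{-j-2}). \tag{11}
$$
By (10), the $\beta$ block of $\mathcal T_Hb$ is $\mathbb P_N\psi_N$.

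*Step 4: the iteration.* Let $e^{(n)}$ be the error in the full parameter array after $n$ updates. At all points within $O_p(1/K)$ of the true array, the Jacobian of (3) is $\widetilde J_k+O_p(1/K)$. Here we use that the coefficients of $Q_k$ are $O(1/K)$.

If $|e^{(n)}|=O_p(1/K)$, Lemma C.2 shows that the current residual of a subject with $Y_k=1$ is
$$
\xi_k-\widetilde J_k(e^{(n)}_0,e^{(n)}_k)+O_p\big(\omega K^{-j-1}+|e^{(n)}|/K\big),
$$
uniformly over subjects and intervals. Applying $\mathcal S$ gives
$$
e^{(n+1)}=\mathcal S\xi+O_p\big(\omega K^{-j-1}+|e^{(n)}|/K\big).
$$
Induction from $|e^{(0)}|=O_p(1/K)$ yields $|e^{(n)}|=O_p(\zeta+K^{-n-1})$ for $n\le j$. One more update, together with (11) and $\omega\ge1/K$, proves the expansion.

*Step 5: the covariance.* Since $\sum_k(F_k+C_k)\le1$, we have $\sum_k\delta_k\|\xi_k\|=O(1)$. Hence $\psi_N$ is bounded. The $\xi_k$ are martingale differences with conditional covariances $Y_k\delta_k^{-1}\{\Omega_k^{-1}+O(1/K)\}$. Finally,
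$$
\sum_k\delta_k\,\mathbb E[Y_k(D_k^\perp)^\top\Omega_kD_k^\perp]=\mathcal I_{j,N}.
$$
These facts give the stated covariance. ∎

*Proof of Theorem 4.2.* The condition $\sqrt N=O(K^{j+1+\alpha})$ survives merging, because $0.3(j+1)>1/2$.

If $\vartheta_N\to\vartheta$, then $\omega=o(K^{-\alpha})$. To see this, approximate the limiting hazards in $\mathcal H^\alpha$ by $C^1$ functions and use $\alpha<1$. Both remainders in Proposition C.3 are therefore $o_p(N^{-1/2})$.

Schur complements are continuous on positive definite matrices. Hence $\mathcal I_{j,N}$ differs by $o(1)$ from a Riemann sum for (2), and it converges to $\mathcal I_j(\vartheta)$. The central limit theorem for bounded arrays completes the proof. ∎

## D The threshold and the rates

*Proof of Corollary 4.3.* Sufficiency is Theorem 4.2 with $j=1$, which applies throughout $\mathcal M$ because $m\ge2$.

If the condition fails, then $K^{2+\alpha}=o(\sqrt N)$ along a subsequence. Apply Theorem 4.1(2) with $j=2$, $\ell(x)=x^2/(1+x^2)$, and each coordinate vector as $a$. Some $\vartheta$ lies outside all $d$ exceptional sets.

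At this model, Proposition 3.1 gives $\mathcal I_2\preceq\mathcal I_1$ and $\mathcal I_2\ne\mathcal I_1$. Thus either $\mathcal I_2$ is singular or $\operatorname{tr}\mathcal I_2^{-1}>\operatorname{tr}\mathcal I_1^{-1}$. In both cases, $\sigma_2(a)>\sigma_1(a)$ for some coordinate vector $a$. For that vector, $\limsup R_N(\vartheta)>B_1(\vartheta)$, whereas the Cox limit would imply $R_N(\vartheta)\to B_1(\vartheta)$. ∎

The rate bounds follow from an exact matching of two models.

**Lemma D.1.** *Fix distinct $r_1,\ldots,r_n>0$. If $|\epsilon|K^{n+\alpha}$ is sufficiently small, there is a positive $\gamma'\in\mathcal H^\alpha$ with $\|\gamma'-\gamma\|_\alpha\lesssim|\epsilon|K^{n+\alpha}$ such that, for every $i$, the hazard pairs*
$$(r_i\lambda,\ \gamma)\qquad\text{and}\qquad((r_i+\epsilon)\lambda,\ \gamma')$$
*give the same probabilities (1) in every interval. For $n=1$, the constants are uniform over $r_1$ in compact subsets of $(0,\infty)$.*

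*Proof.* Let $Q_k$ be the polynomial of degree at most $n-1$ with
$$
Q_k(r_i)=-\frac{\epsilon f_k(r_i)}{r_i(r_i+\epsilon)\widehat\varphi_k(r_i)},\qquad i=1,\ldots,n .
$$
Its coefficients are $O(|\epsilon|/K)$. By Lemma B.1, replacing $\gamma$ with $\gamma^Q$ preserves $s_k(r_i)$ and multiplies $f_k(r_i)$ by $r_i/(r_i+\epsilon)$.

Put $\gamma'=\gamma^Q-\epsilon\lambda$. The pairs $(r_i\lambda,\gamma^Q)$ and $((r_i+\epsilon)\lambda,\gamma')$ have the same total hazard. Passing from the first to the second therefore preserves $s_k$ and multiplies the failure probability by $(r_i+\epsilon)/r_i$. The two factors cancel. ∎

*Proof of Theorem 4.4.* In both parts, changing only $\beta$ by $cN^{-1/2}$ changes the law of the full sample by $O(c^2)$ in Kullback–Leibler divergence. Le Cam's two-point bound gives the lower bound $N^{-1/2}$.

For the term in $K$, it suffices to find two models in the class with the same grouped-data law and suitably separated coefficients. Under one of them, any estimator errs by at least half the separation with probability at least $1/2$.

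*Part 1.* Let the risk weights be $r_1=1,r_2,\ldots,r_m$. Apply Lemma D.1 with $n=m$ and $\epsilon=cK^{-m-\alpha}$. The new failure hazards form a Cox model with baseline $(1+\epsilon)\lambda$ and log hazard ratios
$$
\log\frac{r_i+\epsilon}{1+\epsilon}=\log r_i+\epsilon\,(r_i^{-1}-1)+O(\epsilon^2).
$$
For small $c$, this model lies in $U$. It has the same grouped-data law as $\vartheta$, and every coefficient has moved by order $K^{-m-\alpha}$.

For the upper bound, apply Proposition C.3 with $j=m-1$, noting that $\omega=O(K^{-\alpha})$ on $U$. If intervals were merged, the bias is $O(N^{-0.6})$.

*Part 2.* Choose $\beta'$ with $\|\beta'-\beta\|=c/K$. For each $x$, apply Lemma D.1 with
$$
n=1,\qquad r_1=e^{\beta^\top x},\qquad\epsilon=e^{\beta'^\top x}-e^{\beta^\top x}.
$$
The construction is measurable in $x$. It gives a censoring hazard with $\sup_{t,x}|\gamma'(t,x)-\gamma(t)|=O(c)$, which is at most $\rho$ for small $c$. The models $(\beta',\lambda,\gamma')$ and $\vartheta$ have the same grouped-data law. This proves the lower bound $K^{-1}$.

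Lemma C.1, applied without merging, gives the upper bound and the equivalence with $\widehat\beta^{\rm Cox}$. ∎
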